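\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\x}{\boldsymbol{x}}

\title{Sharp Uniqueness Criteria for the Pointwise Direction Game\\ of Anisotropic Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In anisotropic multi-crowd models, the walking directions at each point form a Nash equilibrium of a static game. Cartee and Vladimirsky gave a sufficient condition for its uniqueness for two crowds with smooth, strictly convex velocity profiles. We give a necessary and sufficient condition for uniqueness at all value function gradients, valid for two crowds whose speeds are arbitrary positive continuous functions of the angle between them. For the exponential-cosine penalty and any number of crowds, we show that such uniqueness holds exactly when a weighted total density is at most one, even if mixed strategies are allowed. For this penalty we also answer their question about the semi-Lagrangian game at a gridpoint. The same bound gives uniqueness for two crowds on centrally symmetric, not too elongated stencils, provided both best replies are single-valued. None of these restrictions can be dropped.
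\end{abstract}

\noindent\textbf{Key words.} pedestrian dynamics, anisotropic velocity profiles, Nash equilibrium, potential games, semi-Lagrangian schemes

\smallskip
\noindent\textbf{AMS subject classifications.} 91A10, 49N90, 91D10, 65N22.

\section{Introduction.}
Many macroscopic models of pedestrian traffic couple a conservation law for the density with a minimum time problem that selects the direction of motion. This approach goes back to Hughes \cite{Hughes}; see \cite{BD} for a survey. When several crowds share the same space, their speeds should also depend on the angles at which they cross. Such ``disagreement penalties'' were used by Jiang et al.\ \cite{Jiang} and by H\"anseler et al.\ \cite{Hanseler}. The best direction for one crowd then depends on the directions of the others, so the crowds play a game at every point. If that game has several equilibria, the model does not say where the pedestrians go.

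This difficulty was identified by Cartee and Vladimirsky \cite{CV}. For two crowds with smooth and strictly convex velocity profiles, they showed that the Nash equilibrium (NE) is unique when the composition of the best reply maps is a contraction. For the model of \cite{Jiang}, with densities $\rho_1,\rho_2$ and penalty parameter $\beta$, their condition is
\begin{equation}\label{eq:CV}
\beta\rho_1^2+\beta\rho_2^2<1 .
\end{equation}
They observed numerically that this bound seems to be sharp. They also asked whether uniqueness is inherited by the game that a semi-Lagrangian scheme solves at each gridpoint. We know of no later work that sharpens their criteria or answers this question. In the earlier experimental study \cite{CCF} of such schemes, the algorithm stops if there is no local equilibrium and takes the first one found if there are several.

Our goal is to replace sufficient conditions by exact ones. As in \cite{CV}, we study the game at a single point, which is described in section \ref{s:form}. We make no claims about the well-posedness of the full PDE system.

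In section \ref{s:two} we characterize uniqueness for two crowds with arbitrary positive continuous penalties. Both velocity profiles must be convex, they must have no common corner, and on every arc their normals must together turn by more than the angle of that arc (Theorem \ref{t:two}). We also count the equilibria of the model of \cite{Jiang} when the profiles are convex but uniqueness fails.

In section \ref{s:many} we allow any number of crowds, with the pairwise penalties multiplied together. For the penalty of \cite{Jiang} and positive densities, the NE is unique for all gradients if and only if
\[
\beta\rho_1^2+\dots+\beta\rho_N^2\le 1,
\]
and it is then unique among mixed strategies as well (Theorem \ref{t:cos}). The threshold does not deteriorate as $N$ grows.

In section \ref{s:grid} we turn to the discretized game for the same penalty. With arbitrary values at the neighboring gridpoints, uniqueness fails because of ties in a single crowd's update. For two crowds on centrally symmetric stencils of moderate elongation, we prove that such ties are the only obstruction (Theorem \ref{t:grid}). Even without ties, uniqueness can fail below the continuous threshold on every asymmetric stencil, and for three crowds on a Cartesian grid (Theorem \ref{t:fail}). Open problems are listed in section \ref{s:concl}.

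Several of our tools are classical. Potential games are due to Monderer and Shapley \cite{MS}, and uniqueness through concavity goes back to Rosen \cite{Rosen}; see also \cite{Neyman}. Potentials for pairwise velocity interactions have been used to prove existence in mean field games \cite{SS,MPS}. Counting equilibria by their indices follows Kolstad and Mathiesen \cite{KM}.

\section{Game Formulation.}\label{s:form}
Consider $N\ge2$ crowds in the plane, with densities $\rho=(\rho_1,\dots,\rho_N)$ and value functions $\varphi_i$. Crowd $i$ walks in the direction $\bu(\theta_i)=(\cos\theta_i,\sin\theta_i)$ with the speed $\bar v_i(\rho)f_i(\theta)$. Here $\bar v_i>0$ is an isotropic factor, and the penalty $f_i>0$ depends on the densities and on $\theta=(\theta_1,\dots,\theta_N)$. The value functions satisfy
\[
\max_{\theta_i}\bigl\{-\nabla\varphi_i(\x)\cdot\bu(\theta_i)\,\bar v_i(\rho)f_i(\theta)\bigr\}=1,\qquad i=1,\dots,N,
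\]
with all maximizations performed at once.

We fix $\x$, the densities and the (nonzero) gradients. Let $\gamma_i$ be the polar angle of $-\nabla\varphi_i$, and let $a_i=\theta_i-\gamma_i$. Up to a positive constant, crowd $i$ maximizes
\begin{equation}\label{eq:game}
J_i(\theta)=\cos(a_i)\,f_i(\theta).
\end{equation}
A NE is a vector $\theta$ in which each $\theta_i$ maximizes $J_i$ given the other components. Equilibria are pure unless stated otherwise. Every best reply has a positive payoff, so we may assume $|a_i|<\pi/2$. We call the game \emph{consistent} if it has exactly one NE for every $(\gamma_1,\dots,\gamma_N)$.

Our main example is the \emph{cosine model}
\begin{equation}\label{eq:cos}
f_i=e^{-w_i},\qquad w_i=\sum_{j\ne i}k_j\bigl(1-\cos(\theta_i-\theta_j)\bigr),\qquad K=\sum_{j=1}^N k_j ,
\end{equation}
with weights $k_j>0$. For $N=2$, the choices $k_j=\beta\rho_j^2$ and $k_j=\beta\rho_j$ give the two models analyzed in \cite{CV}, which come from \cite{Jiang} and \cite{Hanseler} respectively.

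\section{Two crowds and their velocity profiles.}\label{s:two}
Let $N=2$, and let $f_1,f_2$ be any positive, continuous, $2\pi$-periodic functions of $\psi=\theta_1-\theta_2$. The game depends only on $\Delta=\gamma_1-\gamma_2$. We treat $\Delta$ and $\psi=\Delta+a_1-a_2$ as real numbers. Up to rotation, reflection and scaling, the velocities available to crowd $i$ form the \emph{profile}
\[
\V_i=\{f_i(\psi)\bu(\psi):\psi\in\R\}.
\]
We call $\V_i$ convex if it bounds a convex set.

\subsection{An exact criterion.}
Measured from $\theta_2$, the velocity of crowd 1 has the angle $\psi$ and its preferred direction has the angle $\psi-a_1$. Measured clockwise from $\theta_1$, the corresponding angles for crowd 2 are $\psi$ and $\psi+a_2$. Hence $(a_1,a_2)$ is a NE exactly when
\begin{equation}\label{eq:normals}
n_1=\psi-a_1\quad\text{and}\quad n_2=\psi+a_2
\end{equation}
are the angles of outer normals to lines supporting $\V_1$ and $\V_2$ at the points with parameter $\psi$.

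If $\V_i$ is convex, these normal angles fill an interval $[n_i^-(\psi),n_i^+(\psi)]\subset(\psi-\frac\pi2,\psi+\frac\pi2)$. The function $n_i^-$ is left-continuous and its right limit is $n_i^+$. A \emph{corner} is a value of $\psi$ with $n_i^-<n_i^+$. For two convex profiles, \eqref{eq:normals} gives a bijection between the NEs and the solutions $(\psi,n_1,n_2)$ of
\begin{equation}\label{eq:scalar}
n_1+n_2-\psi=\Delta,\qquad n_i\in[n_i^-(\psi),n_i^+(\psi)].
\end{equation}
For $\psi<\psi'$, let $\tau_i(\psi,\psi')=n_i^-(\psi')-n_i^+(\psi)$ be the angle by which the normal turns along the open arc between these parameters.

\begin{theorem}\label{t:two}
For positive, continuous, periodic penalties $f_1(\psi)$ and $f_2(\psi)$, the game \eqref{eq:game} is consistent if and only if
\begin{enumerate}
\item[(i)] both profiles are convex;
\item[(ii)] no $\psi$ is a corner of both profiles; and
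\item[(iii)] $\tau_1(\psi,\psi')+\tau_2(\psi,\psi')>\psi'-\psi$ whenever $\psi<\psi'$.
\end{enumerate}
\end{theorem}

\begin{proof}
When (i) holds, put $\Theta^\pm(\psi)=n_1^\pm(\psi)+n_2^\pm(\psi)-\psi$ and $I(\psi)=[\Theta^-(\psi),\Theta^+(\psi)]$. By \eqref{eq:scalar}, a NE with the angle $\psi$ exists exactly when $\Delta\in I(\psi)$. Condition (iii) says that $I(\psi)$ lies strictly to the left of $I(\psi')$ for $\psi<\psi'$.

Assume (i)--(iii) and fix $\Delta$. Since $|\Theta^-(\psi)-\psi|<\pi$, the number $\psi_0=\sup\{\psi:\Theta^-(\psi)\le\Delta\}$ is finite. Taking one-sided limits gives $\Theta^-(\psi_0)\le\Delta\le\Theta^+(\psi_0)$, so a NE exists. By (iii), every NE has $\psi=\psi_0$. By (ii), one of $n_1,n_2$ is determined by $\psi_0$, and \eqref{eq:scalar} determines the other.

Conversely, assume that the game is consistent. The NE $(a_1,a_2)$ is a bounded function of $\Delta$ with a closed graph, so it is continuous. Thus $\Psi(\Delta)=\Delta+a_1-a_2$ is continuous and differs from the identity by a bounded function. In particular, it maps $\R$ onto $\R$. By \eqref{eq:normals}, every point of each profile lies on a supporting line. Each profile is therefore the boundary of its convex hull, which proves (i).

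If $\psi$ were a common corner, \eqref{eq:scalar} would have a continuum of solutions for $\Delta$ in the interior of $I(\psi)$. This proves (ii). Finally, the level sets $\Psi^{-1}(\psi)=I(\psi)$ are intervals, and a continuous function on $\R$ with this property is monotone. Since $\Psi(\Delta)-\Delta$ is bounded, $\Psi$ is nondecreasing. Its level sets are then ordered as (iii) requires.
\end{proof}

If $g_i=\log f_i$ is $C^2$, then $n_i^\pm=\psi-\arctan g_i'$. In this case consistency means that, for all $\psi$,
\begin{equation}\label{eq:smooth}
\frac{g_i''}{1+(g_i')^2}\le1\quad(i=1,2),\qquad\qquad
\frac{g_1''}{1+(g_1')^2}+\frac{g_2''}{1+(g_2')^2}\le1,
\end{equation}
and that the last inequality is not an equality on any interval.

\subsection{NE in the cosine model.}
For \eqref{eq:cos} with $N=2$, both profiles are convex exactly when $k_1,k_2\le1$. Equation \eqref{eq:scalar} then reads
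\[
\Theta(\psi):=\psi+\arctan(k_1\sin\psi)+\arctan(k_2\sin\psi)=\Delta .
\]

\begin{proposition}\label{p:count}
Suppose $k_1,k_2\le1<K$. Then $\Theta'$ has a unique zero $\psi_*$ in $(0,\pi)$, and $\delta=\Theta(\psi_*)-\pi$ lies in $(0,\pi/2)$. There are exactly three NEs if the angle between the two gradients exceeds $\pi-\delta$, two if it equals $\pi-\delta$, and one otherwise.
\end{proposition}

\begin{proof}
With $c=\cos\psi$ we have $\Theta'=1+\sum_j k_jc/(1+k_j^2(1-c^2))$. This is strictly increasing in $c$. It equals $1-K<0$ at $c=-1$ and $1$ at $c=0$. Also $\Theta(2\pi-\psi)=2\pi-\Theta(\psi)$. So on $[0,2\pi]$ the function $\Theta$ increases strictly from $0$ to $\pi+\delta$, decreases strictly to $\pi-\delta$, and increases strictly to $2\pi$. Each arctangent is at most $\pi/4$, so $\delta<\pi/2$. For $\Delta\in[0,2\pi)$ the angle between the gradients is $\pi-|\Delta-\pi|$, and the count follows.
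\end{proof}

\subsection{Examples.}
\subsubsection*{Example 1}
If $k_1=k_2=k$, then $\cos\psi_*=(1-\sqrt{2+k^2})/k$. For $k=0.72$ the critical angle is $\pi-\delta\approx170.1^\circ$, close to the $171^\circ$ observed in \cite[section 4.1]{CV}. In Example 2 of \cite[section 4.2]{CV} we have $k\approx0.979$ and $\pi-\delta\approx155.5^\circ$, while the angle between the gradients is $166.5^\circ$. That game therefore has a third NE in addition to the two listed there.

\subsubsection*{Example 2}
Let $g_1=-\frac45(1-\cos\psi)$ and $g_2=-\frac25\sin^2\psi$. The best reply slopes are $-g_i''/(1+(g_i')^2-g_i'')$, as computed in \cite{CV}. Each reaches the value $-4$, so the test of \cite{CV} on the product of the slopes fails by a factor of $16$. However, the positive parts of $g_1''$ and $g_2''$ add up to at most $\frac45\bigl(|c|+(1-2c^2)_+\bigr)\le\frac9{10}$. The game is consistent by \eqref{eq:smooth}.

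\subsubsection*{Example 3}
The teardrop profiles of \cite[section 4.2]{CV} both have a corner at $\psi=0$, so they violate (ii). A corner in only one profile need not cause a problem: conditions (i)--(iii) hold if $f_2$ is constant and $\V_1$ is any strictly convex profile.

\section{Nash equilibria for many crowds.}\label{s:many}
For $N\ge3$ the reduction to one angle is no longer available, and we use a potential instead. We first allow the more general penalties
\begin{equation}\label{eq:G}
f_i=\exp\Bigl(-\sum_{j\ne i}k_jG(\theta_i-\theta_j)\Bigr),
\end{equation}
where $k_j>0$ and $G$ is even, $2\pi$-periodic and $C^2$. Put $\Lambda=\max(-G'')\ge0$. For $a\in(-\frac\pi2,\frac\pi2)^N$ define
\[
W(a)=\sum_ik_i\log\cos a_i-\sum_{i<j}k_ik_jG(\theta_i-\theta_j).
\]
Since $G$ is even, $W-k_i\log J_i$ does not depend on $a_i$. So every maximizer of $W$ is a NE, and every NE is a critical point of $W$. A maximizer exists because $W\to-\infty$ at the boundary of the cube. In particular, a pure NE exists at all densities, whether or not the profiles are convex.

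\begin{theorem}\label{t:G}
For any $N\ge2$, the game with the penalties \eqref{eq:G} is consistent if $K\Lambda\le1$, and it is not consistent if $-KG''(\pi)>1$. Thus $K\Lambda\le1$ is necessary and sufficient whenever $-G''$ attains its maximum at $\pi$.
\end{theorem}

\begin{proof}
The second derivative of $W$ in a direction $\xi\in\R^N$ is
\begin{equation}\label{eq:hess}
D^2W[\xi,\xi]=-\sum_ik_i(1+\tan^2a_i)\xi_i^2-\sum_{i<j}k_ik_jG''(\theta_i-\theta_j)(\xi_i-\xi_j)^2 .
\end{equation}
We also have
\[
\sum_{i<j}k_ik_j(\xi_i-\xi_j)^2=K\sum_ik_i\xi_i^2-\Bigl(\sum_ik_i\xi_i\Bigr)^2\le K\sum_ik_i\xi_i^2 .
\]
If $K\Lambda\le1$, it follows that $D^2W[\xi,\xi]\le-\sum_ik_i\xi_i^2\tan^2a_i$. On a segment with direction $\xi\ne0$, this bound vanishes at no more than one point. Hence $W$ is strictly concave and has only one critical point.

For the second claim, take the \emph{head-on} gradients $\gamma_1=0$, $\gamma_2=\dots=\gamma_N=\pi$. Then $W(-a)=W(a)$. Let $\xi_1=K-k_1$ and $\xi_j=-k_1$ for $j\ge2$. At $a=0$, formula \eqref{eq:hess} gives
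\[
D^2W[\xi,\xi]=k_1(K-k_1)K\bigl(-KG''(\pi)-1\bigr)>0 .
\]
So any maximizer $a$ is nonzero, and $a$ and $-a$ are distinct NEs.
\end{proof}

The cosine model has $\Lambda=-G''(\pi)=1$. For this model both conclusions can be strengthened. In a \emph{mixed} NE the crowds choose their directions independently at random, and each maximizes the expectation of \eqref{eq:game}.

\begin{theorem}\label{t:cos}
Consider the cosine model with $N\ge2$ crowds and positive weights.
\begin{enumerate}
\item[(a)] If $K\le1$, then for every $\gamma$ there is exactly one mixed NE, and it is pure.
\item[(b)] If $K>1$, there are at least two pure NEs for every $\gamma$ in a neighborhood of the head-on gradients.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{t:G}, it is enough to show that every mixed NE is pure. The expected payoff of crowd $i$ in the direction $t$ is
\[
\cos(t-\gamma_i)\prod_{j\ne i}F_j(t),\qquad F_j(t)=\mathbb E\,e^{-k_j(1-\cos(t-\theta_j))}.
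\]
We claim that $(\log F_j)''\le k_j$ if $\theta_j$ is deterministic or if $k_j\le\frac12$. The first case is immediate. In the second,
\[
(\log F_j)''\le F_j''/F_j\le\max_{|c|\le1}\bigl\{k_j^2(1-c^2)-k_jc\bigr\}\le k_j ,
\]
because $k_j(1-c)(1+c)\le1+c$.

Label the crowds so that $k_1$ is the largest weight. Then $k_j\le\frac12$ for all $j\ge2$. On the interval $|t-\gamma_1|<\pi/2$, the logarithm of the expected payoff of crowd 1 has second derivative at most $-1+K-k_1<0$. Its maximizer is unique, so $\theta_1$ is deterministic. The claim now applies to every $j$, and the same argument shows that every $\theta_i$ is deterministic.

(b) Up to a constant factor, $e^W$ is the restriction of the function
\[
\widehat W(\theta)=\prod_i(\cos a_i)_+^{k_i}\;\exp\Bigl(\tfrac12\Bigl|\sum_ik_i\bu(\theta_i)\Bigr|^2\Bigr),
\]
which is continuous in $(\theta,\gamma)$. Let $X$ be the compact set of all $\theta$ with $\sin\theta_i\ge0$ for every $i$.

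First take the head-on gradients. Replacing any $\theta_i$ by $-\theta_i$ changes neither the product nor the horizontal component of $\sum k_i\bu(\theta_i)$. So the maximum of $\widehat W$ over $X$ is its global maximum. Every maximizer $\theta\in X$ has the following two properties.

\emph{All $\sin\theta_i$ are positive.} We saw that $a\ne0$, so $\sum k_j\sin\theta_j>0$. If $\sin\theta_i=0$, then $a_i=0$, and turning $\bu(\theta_i)$ upward increases $\widehat W$ to first order. This is impossible.

\emph{Replacing one $\theta_i$ by any $t$ with $\sin t\le0$ strictly decreases $\widehat W$.} Otherwise the new vector would also be a global maximizer. The case $\sin t=0$ was just excluded. If $\sin t<0$, replacing $t$ by $-t$ would strictly increase $\widehat W$.

By compactness, the maximizers over $X$ keep both properties for all nearby $\gamma$. No crowd can then gain by deviating, whether or not the deviation stays in $X$. So there is a NE with all $\sin\theta_i>0$. The same argument in the lower half-plane gives one with all $\sin\theta_i<0$.
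\end{proof}

\section{The discretized game.}\label{s:grid}
The update formula is not written out in \cite[section 5.2]{CV}. We use the standard first-order semi-Lagrangian update \cite{Tsitsiklis,SV}, in which a pedestrian walks straight until she reaches the boundary of the stencil. Throughout this section we use the cosine model and assume that
\begin{equation}\label{eq:standing}
K-k_i<1\qquad\text{for all } i .
\end{equation}
This is automatic when $K\le1$.

\subsection{Stencils and best replies.}
Place the gridpoint at the origin. A \emph{stencil} is a convex polygon $P$ containing the origin in its interior, together with finitely many \emph{neighbors} on $\partial P$ that include all its vertices. The segments between consecutive neighbors are \emph{edges}. We identify an edge with the closed interval of directions that point to it, and we define $r(\theta)$ by $r(\theta)\bu(\theta)\in\partial P$.

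The \emph{data} of crowd $i$ are the values of $\bar v_i\varphi_i$ at the neighbors, with $\bar v_i$ evaluated at the origin. Let $U_i(\theta)$ be their linear interpolant along the edges, evaluated at $r(\theta)\bu(\theta)$. In the discretized game, crowd $i$ minimizes
\begin{equation}\label{eq:cost}
C_i(\theta)=r(\theta_i)\,e^{w_i(\theta)}+U_i(\theta_i).
\end{equation}

Suppose $\theta_i$ lies in an edge $E_i$ whose line is at the distance $h_i$ from the origin and has the outer normal $\bu(\chi_i)$. Write
\[
\omega_i=\theta_i-\chi_i\in(-\tfrac\pi2,\tfrac\pi2),\qquad T_i=\tan\omega_i,\qquad \psi_{ij}=\theta_i-\theta_j,\qquad y_i=\sum_{j\ne i}k_j\sin\psi_{ij}.
\]
The derivative of $C_i$ with respect to arclength along $E_i$ is $\Xi_i+d_i$, where the constant $d_i$ is the slope of $U_i$ and
\begin{equation}\label{eq:Xi}
\Xi_i(\theta)=e^{w_i}(\sin\omega_i+y_i\cos\omega_i).
\end{equation}
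Moreover, $\partial\Xi_i/\partial\theta_j=e^{w_i}\cos(\omega_i)M_{ij}$, where
\begin{equation}\label{eq:M}
M_{ii}=1+y_i^2+\sum_{j\ne i}k_j\cos\psi_{ij},\qquad
M_{ij}=-k_j\bigl(\cos\psi_{ij}+(T_i+y_i)\sin\psi_{ij}\bigr)\quad(j\ne i).
\end{equation}
These formulas are derived in Appendix \ref{a:jac}. By \eqref{eq:standing} we have $M_{ii}>0$. So $C_i$ has exactly one minimizer on $E_i$, characterized by
\begin{equation}\label{eq:kkt}
(\Xi_i(\theta)+d_i)(t-\theta_i)\ge0\qquad\text{for all }t\in E_i .
\end{equation}
Since $\partial\Xi_i/\partial\theta_i$ is bounded away from zero, this minimizer is a Lipschitz function of the other directions.

Different edges can still tie. On the four-point stencil with the neighbors $(\pm1,0)$ and $(0,\pm1)$, take all data equal. For each of the four diagonals, it is a NE for all crowds to walk along it. Uniqueness for completely arbitrary data is therefore false at every density. We call the data of a crowd \emph{unambiguous} if its best reply is unique for all directions of the other crowds. This is the discrete counterpart of the assumption in \cite{CV} that the best reply maps are well-defined.

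Unambiguous data are easy to construct. Prescribe any values at the endpoints of an edge $E$, and give all other neighbors sufficiently large values. The first term in \eqref{eq:cost} is bounded and uniformly Lipschitz. So $C_i$ increases away from $E$ on the adjacent edges and is large on the remaining ones. All best replies then lie in $E$. We say that such data \emph{confine} the crowd to $E$.

\subsection{Uniqueness for two crowds.}
We call a stencil \emph{admissible} if $P=-P$ and $|\tan\omega|\le2$ along every edge. This includes the regular hexagonal stencil, and the four-point and eight-point stencils on Cartesian grids with an aspect ratio of at most $2$.

\begin{theorem}\label{t:grid}
Consider the game \eqref{eq:cost} with $N=2$ and $K\le1$ on an admissible stencil.
\begin{enumerate}
\item[(a)] For arbitrary data, the game restricted to any pair of edges $E_1\times E_2$ has exactly one NE.
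\item[(b)] If the data of both crowds are unambiguous, the unrestricted game has exactly one NE.
\item[(c)] Conversely, fix the data of crowd 1. If there is exactly one NE for all unambiguous data of crowd 2, then the data of crowd 1 are unambiguous.
\end{enumerate}
\end{theorem}

The proof rests on the following monotonicity property.

\begin{lemma}\label{l:mono}
Under the assumptions of Theorem \ref{t:grid}, fix two edges $E_1,E_2$ and arbitrary data. Let $B(x)$ be the minimizer of $C_2(x,\cdot)$ on $E_2$. Then $H(x)=\Xi_1(x,B(x))$ is continuous and strictly increasing on $E_1$.
\end{lemma}

\begin{proof}
Put $c=\cos\psi_{12}$, $s=\sin\psi_{12}$, $\sigma_1=c+sT_1$ and $\sigma_2=c-sT_2$. Expanding \eqref{eq:M} gives
\begin{equation}\label{eq:det}
\det M=(1+k_1c)(1+k_2c)-k_1k_2\sigma_1\sigma_2+s^2\bigl[k_1^2+k_2^2-k_1k_2s\,(k_1T_1-k_2T_2)\bigr].
\end{equation}
Since $|T_i|\le2$ and $K\le1$, the bracket is at least $(k_1-k_2)^2\ge0$.

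Next we use the symmetry. Both points $\pm r(\theta_2)\bu(\theta_2)$ belong to $P$, so
\[
r(\theta_2)\,|\cos(\theta_2-\chi_1)|\le h_1=r(\theta_1)\cos\omega_1 .
\]
Since $\sigma_1=\cos(\theta_2-\chi_1)/\cos\omega_1$, this says that $|\sigma_1|\le r(\theta_1)/r(\theta_2)$. In the same way $|\sigma_2|\le r(\theta_2)/r(\theta_1)$. Thus $\sigma_1\sigma_2\le1$, and on $E_1\times E_2$
\[
\det M\ge(1+k_1c)(1+k_2c)-k_1k_2\ge1-K\ge0 .
\]
The middle inequality is strict unless $c=-1$.

The functions $B$ and $H$ are Lipschitz. Let $x$ be an interior point of $E_1$ at which $B$ is differentiable. If $B(x)$ is an endpoint of $E_2$, then $B'(x)=0$ and $H'(x)=e^{w_1}\cos(\omega_1)M_{11}>0$. Otherwise $B'(x)=-M_{21}/M_{22}$, and
\[
H'(x)=e^{w_1}\cos(\omega_1)\,\det M/M_{22}\ge0 .
\]
Equality requires $c=-1$. At such a point $B'=-k_1/(1-k_1)$, so $x-B(x)$ has a positive derivative. These points are therefore isolated, and there are at most countably many of them. Hence $H'>0$ almost everywhere.
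\end{proof}

\begin{proof}[Proof of Theorem \ref{t:grid}]
(a) By \eqref{eq:kkt}, the restricted NEs are the pairs $(x,B(x))$ such that $(H(x)+d_1)(t-x)\ge0$ for all $t\in E_1$. By Lemma \ref{l:mono} there is exactly one such $x$. We also note that it is a continuous, nonincreasing function of $d_1$. The same holds with the crowds interchanged.

(b) The best replies $\Phi_1(\theta_2)$ and $\Phi_2(\theta_1)$ are single-valued, so they are continuous maps of the circle. We need to show that $\Phi_1\circ\Phi_2$ has exactly one fixed point.

Call a fixed point $z$ of a continuous circle map $R$ \emph{descending} if, in a local angular coordinate, $R(x)<x$ for $x$ slightly above $z$ and $R(x)>x$ for $x$ slightly below $z$. If all fixed points of $R$ are descending, there are exactly $1-\deg R$ of them. Indeed, a lift of $R(x)-x$ changes by $2\pi(\deg R-1)$ over one period, and it meets each level in $2\pi\mathbb Z$ only by crossing it downward.

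\emph{Step 1: all fixed points of $\Phi_1$ and of $\Phi_1\circ\Phi_2$ are descending.} Let $R=\Phi_1\circ S$, where $S$ is the identity or $\Phi_2$, and let $R(z)=z$. Choose $\varepsilon>0$ and an edge $E_1\supset[z,z+\varepsilon]$. For $x>z$ close to $z$, we claim that
\begin{equation}\label{eq:step}
\Xi_1(x,S(x))>\Xi_1(z,S(z))\ge-d_1 .
\end{equation}
The second inequality follows from \eqref{eq:kkt}. If $S$ is the identity, the first holds because $\Xi_1(x,x)=\sin(x-\chi_1)$. If $S=\Phi_2$, then $S(z)$ and $S(x)$ lie in a common edge $E_2$ by continuity. They equal $B(z)$ and $B(x)$ for that edge, so Lemma \ref{l:mono} applies.

Since $\Xi_1$ increases in its first argument, \eqref{eq:step} shows that $C_1(\cdot,S(x))$ has a positive derivative along $E_1$ at every point of $[x,z+\varepsilon]$. None of these points is a best reply to $S(x)$. As $R(x)$ is close to $z$, we get $R(x)<x$. The case $x<z$ is symmetric.

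\emph{Step 2: $\deg\Phi_1=0$.} Let $z$ minimize $r+U_1$. Then $C_1(t,z)\ge r(t)+U_1(t)\ge C_1(z,z)$ for all $t$, so $\Phi_1(z)=z$. By Step 1, $1-\deg\Phi_1\ge1$.

Suppose $\deg\Phi_1\le-1$. Then a lift of $\Phi_1(b)-b$ drops by at least $4\pi$ over one period, so $\Phi_1(b)=b+\pi$ for two distinct directions $b$. For each of them, with $z=b+\pi$ and any $t\ne z$,
\[
r(z)e^{2k_2}+U_1(z)=C_1(z,b)\le C_1(t,b)<r(t)e^{2k_2}+U_1(t).
\]
The function $re^{2k_2}+U_1$ would thus have two distinct strict global minimizers, which is impossible.

It follows that $\Phi_1\circ\Phi_2$ has degree zero. By Step 1 it has exactly one fixed point.

(c) Fix a direction $b_0$ and an edge $E_2\ni b_0$. For each $d\in\R$, confine crowd 2 to $E_2$ by data with the slope $d$. By assumption the NE $(z(d),b(d))$ is unique, so it is continuous in $d$.

For each edge $E_1$, let $b_{E_1}(d)$ be the direction of crowd 2 in the NE of the game restricted to $E_1\times E_2$. By the proof of (a), these finitely many functions are continuous and nonincreasing, and at every $d$ one of them equals $b(d)$. For $d'>d$ close to $d$, continuity shows that any $b_{E_1}$ which agrees with $b$ at $d'$ also agrees with it at $d$. Hence $b(d')\le b(d)$, and the continuous function $b$ is nonincreasing.

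The set $D=\{d:b(d)=b_0\}$ is therefore an interval, and $z(D)$ is connected. Every best reply $t$ to $b_0$ belongs to $z(D)$, since $(t,b_0)$ is a NE for $d=-\Xi_2(t,b_0)$. So $z(D)$ is the set of all best replies to $b_0$. It has at most one point in each edge, and so it is a single point.
\end{proof}

Part (a) also gives an exact run-time test for arbitrary data. One solves a monotone scalar problem for each pair of edges and keeps the solutions that are best replies on the whole stencil. This lists all NEs without discretizing the set of directions.

\subsection{Examples of non-uniqueness.}
The bound $K\le1$ in Theorem \ref{t:grid} is sharp, and none of its other assumptions can be omitted.

\begin{theorem}\label{t:fail}
In each of the following cases there is a nonempty open set of unambiguous data for which the game \eqref{eq:cost} has at least two NEs:
\begin{enumerate}
\item[(a)] $N=2$ and $k_1,k_2<1<K$, on any stencil;
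\item[(b)] $N=2$ and $k_1=k_2$ sufficiently close to $\frac12$, on any given stencil with $P\ne-P$;
\item[(c)] $N=2$ and any given $k_1,k_2\in(0,1)$, on a sufficiently elongated rectangle centered at the origin, with its corners as the neighbors;
\item[(d)] $N=3$ and $k_1=k_2=k_3$ sufficiently close to $\frac13$, on the four-point stencil of a square grid.
\end{enumerate}
In particular, cases (b)--(d) include weights with $K<1$, for which the continuous game is consistent.
\end{theorem}

\begin{proof}
In each case, Appendix \ref{a:neg} provides edges $E_i$ and an interior point $\theta^0$ of the box $Q=\prod_iE_i$ with $\det M(\theta^0)<0$. Confine each crowd to its edge, with the slopes $d=(d_i)$ close to $d^0=-\Xi(\theta^0)$. Such data contain a nonempty open set.

Let $\Pi$ be the Euclidean projection of $\R^N$ onto $Q$. By \eqref{eq:kkt}, the NEs are the zeros of
\[
Z(\theta)=\theta-\Pi\bigl(\theta-\Xi(\Pi\theta)-d\bigr).
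\]
This map differs from the identity by a bounded map, so its Brouwer degree on a large ball is $1$. For $d=d^0$ it equals $\Xi+d^0$ near $\theta^0$, where the Jacobian determinant has the sign of $\det M$. Its degree on a small ball around $\theta^0$ is thus $-1$, and it remains $-1$ for $d$ near $d^0$. So $Z$ has a zero in the small ball and another outside it.
\end{proof}

\section{Conclusions.}\label{s:concl}
We have characterized the consistency of the pointwise direction game for two crowds with arbitrary positive continuous angular penalties, and for any number of crowds in the cosine model. In the latter case the whole test is the inequality $K\le1$. For two crowds on admissible stencils, this inequality also guarantees a unique semi-Lagrangian update as long as neither crowd's best reply has ties. It is not sufficient on asymmetric stencils, which are typical of unstructured meshes, or for three crowds on a Cartesian grid.

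Several questions remain open. We have not determined the exact discrete thresholds in those two settings, and we do not claim that the constant $2$ in the definition of admissibility is optimal. For $N\ge3$, we have no exact criterion when $-G''$ is not maximal at $\pi$. Finally, all our results treat the gradients or the neighbor values as given. Uniqueness for the coupled Hamilton--Jacobi system, or for its discretization on a whole grid, is a separate problem.

\appendix
\section{Derivatives of the Discretized Cost}\label{a:jac}
On the edge $E_i$ we have $r=h_i/\cos\omega_i$, so $(\log r)'=T_i$. An arclength parameter is $h_i\tan\omega_i$, and its derivative in $\theta_i$ is $h_i/\cos^2\omega_i$. Since $\partial w_i/\partial\theta_i=y_i$, the arclength derivative of $re^{w_i}$ is
\[
\frac{\cos^2\omega_i}{h_i}\;re^{w_i}(T_i+y_i)=e^{w_i}(\sin\omega_i+y_i\cos\omega_i),
\]
which is \eqref{eq:Xi}. When we differentiate again in $\theta_i$, the two terms containing $y_i\sin\omega_i$ cancel, leaving
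\[
\frac{\partial\Xi_i}{\partial\theta_i}=e^{w_i}\cos\omega_i\Bigl(1+y_i^2+\sum_{j\ne i}k_j\cos\psi_{ij}\Bigr).
\]
For $j\ne i$ we have $\partial w_i/\partial\theta_j=-k_j\sin\psi_{ij}$ and $\partial y_i/\partial\theta_j=-k_j\cos\psi_{ij}$. This gives the off-diagonal entries in \eqref{eq:M}. For $N=2$, in the notation of Lemma \ref{l:mono},
\[
M=\begin{pmatrix}1+k_2c+k_2^2s^2&-k_2\sigma_1-k_2^2s^2\\-k_1\sigma_2-k_1^2s^2&1+k_1c+k_1^2s^2\end{pmatrix}.
\]
The terms with $s^4$ cancel in the determinant, so
\[
\det M=(1+k_1c)(1+k_2c)-k_1k_2\sigma_1\sigma_2+s^2\bigl[k_1^2\bigl(1+k_2(c-\sigma_1)\bigr)+k_2^2\bigl(1+k_1(c-\sigma_2)\bigr)\bigr].
\]
This is \eqref{eq:det}, which therefore holds on every stencil and for all weights.

\section{Configurations with a Negative Determinant}\label{a:neg}
We go through the four cases of Theorem \ref{t:fail}.

(a) Choose opposite directions $\theta_1,\theta_2$, both interior to edges. Then $c=-1$ and $s=0$, so $\det M=1-K<0$.

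(b) The function $\log r(\theta)-\log r(\theta-\pi)$ is continuous and piecewise smooth. It is not identically zero, and it changes sign under a shift by $\pi$, so it is not constant. Hence there is a $\theta_1$ such that $\theta_1$ and $\theta_1-\pi$ are interior to edges and
\[
\eta=(\log r)'(\theta_1)-(\log r)'(\theta_1-\pi)\ne0 .
\]
Take $\theta_2=\theta_1-\pi+\varepsilon$. Then $c=-1+O(\varepsilon^2)$, $s=\varepsilon+O(\varepsilon^3)$, and $\sigma_1\sigma_2=1-\eta\varepsilon+O(\varepsilon^2)$. For $k_1=k_2=\frac12$, formula \eqref{eq:det} gives $\det M=\eta\varepsilon/4+O(\varepsilon^2)$. This is negative for a small $\varepsilon$ of the appropriate sign, and it stays negative for nearby weights.

(c) Let $P=[-L,L]\times[-1,1]$ with $L>\cot\varepsilon$, where $\varepsilon>0$ is small. The directions $\theta_1=\pi-\varepsilon$ and $\theta_2=\frac\pi2-\varepsilon$ are interior to the top edge. Here $c=0$, $s=1$, $T_1=\cot\varepsilon$ and $T_2=-\tan\varepsilon$. Thus
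\[
\det M=1-k_1k_2+k_1^2+k_2^2-k_1k_2(k_1\cot\varepsilon+k_2\tan\varepsilon),
\]
which is negative once $\varepsilon$ is small enough.

(d) Let $E_1=E_2$ be the edge with $\chi=\pi/4$, and let $E_3$ be the opposite edge. Take $\omega_1=-\omega_2=\arctan\frac34<\frac\pi4$ and $\omega_3=0$. Then
\[
(\cos\psi_{12},\sin\psi_{12})=(\tfrac7{25},\tfrac{24}{25}),\quad
(\cos\psi_{13},\sin\psi_{13})=(-\tfrac45,-\tfrac35),\quad
(\cos\psi_{23},\sin\psi_{23})=(-\tfrac45,\tfrac35).
\]
For $k_1=k_2=k_3=\frac13$ we get $y_1=-y_2=\frac3{25}$, $y_3=0$, and
\[
M=\begin{pmatrix}
\frac{1577}{1875}&-\frac{697}{1875}&\frac{661}{1500}\\[3pt]
-\frac{697}{1875}&\frac{1577}{1875}&\frac{661}{1500}\\[3pt]
\frac4{15}&\frac4{15}&\frac7{15}
\end{pmatrix}.
\]
Therefore
\[
\det M=\frac{2274}{1875}\Bigl(\frac{880}{1875}\cdot\frac7{15}-2\cdot\frac{661}{1500}\cdot\frac4{15}\Bigr)=-\frac{2274}{1875}\cdot\frac2{125}<0 .
\]
The sign persists for nearby weights.

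\begin{thebibliography}{99}
\bibitem{BD} N. Bellomo and C. Dogbe, \emph{On the modeling of traffic and crowds: a survey of models, speculations, and perspectives}, SIAM Rev. \textbf{53} (2011), 409--463.
\bibitem{CCF} S. Cacace, E. Cristiani, and M. Falcone, \emph{Numerical approximation of Nash equilibria for a class of non-cooperative differential games}, arXiv:1109.3569.
\bibitem{CV} E. Cartee and A. Vladimirsky, \emph{Anisotropic challenges in pedestrian flow modeling}, Commun. Math. Sci. \textbf{16} (2018); arXiv:1706.06217.
\bibitem{Hanseler} F. S. H\"anseler, W. H. K. Lam, M. Bierlaire, G. Lederrey, and M. Nikoli\'c, \emph{A dynamic network loading model for anisotropic and congested pedestrian flows}, Transp. Res. Part B \textbf{95} (2017), 149--168.
\bibitem{Hughes} R. L. Hughes, \emph{A continuum theory for the flow of pedestrians}, Transp. Res. Part B \textbf{36} (2002), 507--535.
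\bibitem{Jiang} Y. Jiang, T. Xiong, S. C. Wong, C.-W. Shu, M. Zhang, P. Zhang, and W. H. K. Lam, \emph{A reactive dynamic continuum user equilibrium model for bi-directional pedestrian flows}, Acta Math. Sci. Ser. B \textbf{29} (2009), 1541--1555.
\bibitem{KM} C. D. Kolstad and L. Mathiesen, \emph{Necessary and sufficient conditions for uniqueness of a Cournot equilibrium}, Rev. Econom. Stud. \textbf{54} (1987), 681--690.
\bibitem{MPS} G. Mazanti, L. Pfeiffer, and S. Sadeghi Arjmand, \emph{A variational mean field game of controls with free final time and pairwise interactions}, arXiv:2602.17447.
\bibitem{MS} D. Monderer and L. S. Shapley, \emph{Potential games}, Games Econom. Behav. \textbf{14} (1996), 124--143.
\bibitem{Neyman} A. Neyman, \emph{Correlated equilibrium and potential games}, Internat. J. Game Theory \textbf{26} (1997), 223--227.
\bibitem{Rosen} J. B. Rosen, \emph{Existence and uniqueness of equilibrium points for concave $n$-person games}, Econometrica \textbf{33} (1965), 520--534.
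\bibitem{SS} F. Santambrogio and W. Shim, \emph{A Cucker--Smale inspired deterministic mean field game with velocity interactions}, SIAM J. Control Optim. \textbf{59} (2021).
\bibitem{SV} J. A. Sethian and A. Vladimirsky, \emph{Ordered upwind methods for static Hamilton--Jacobi equations: theory and algorithms}, SIAM J. Numer. Anal. \textbf{41} (2003), 325--363.
\bibitem{Tsitsiklis} J. N. Tsitsiklis, \emph{Efficient algorithms for globally optimal trajectories}, IEEE Trans. Automat. Control \textbf{40} (1995), 1528--1538.
\end{thebibliography}

\end{document}
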